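# A Short Proof that Random Examples Teach Bounded Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Juba and Williams proved that every consistent on-line learner with $s$ bits of state, when shown uniform random examples of an $n$-bit concept, learns the concept exactly and makes $O(s(n+\log\frac1\delta))$ mistakes, with probability at least $1-\delta$. We give a short, self-contained proof. Weight each state of the learner by its error rate raised to the power $s+1$, and follow the total weight of the states that no example has yet refuted. The theorem follows by computing what a single example does to this weight. Our results are these:

- We prove the theorem at full strength, including its version for arbitrary distributions. The mistake bound for exact learning comes out as $2(s+1)(n+1)+2\log\frac1\delta+1$.
- The same weighting reproves the companion theorem on tutoring: every such learner can be taught with $(s+1)(n+1)+1$ examples chosen for it.

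## 1. INTRODUCTION

In 2013, Juba and Williams [5] found that a teacher can do well while knowing almost nothing about the students. Suppose each student has a small memory and never contradicts an example it has been shown. If the teacher simply broadcasts random examples, then each student is likely to learn the concept exactly, and to make few mistakes along the way. This holds even though the lesson may last exponentially long.

Why should this be true? A learner errs often only when its hypothesis is bad, and random examples refute bad hypotheses quickly. So mistakes ought to be paid for out of a dwindling supply of bad hypotheses. We show that, with the right way of measuring the supply, this explanation becomes a proof.

### 1.1 Our Results

The main theorem of [5] has two forms, one for exact learning and one for arbitrary distributions. We prove both. Definitions are in Section 2, and logarithms are in base 2.

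**THEOREM 1.1.** (UNIFORM EXAMPLES TEACH EXACTLY, WITH FEW MISTAKES.) *Let $h:\{0,1\}^n\to\{0,1\}$, let $\mathcal A$ be an $s$-bounded learner consistent for $h$, and let $\delta\in(0,1)$. On an infinite sequence of independent uniform examples of $h$, with probability at least $1-\delta$, $\mathcal A$ learns $h$ and its total number of mistakes is at most*
$$2(s+1)(n+1)+2\log\tfrac1\delta+1 .$$

**THEOREM 1.2.** (FEW MISTAKES UNDER ANY DISTRIBUTION.) *Let $h$ and $\mathcal A$ be as above, let $\varepsilon,\delta\in(0,1)$, and draw the instances independently from any distribution $D$ on $\{0,1\}^n$. With probability at least $1-\delta$, there is a finite $T$ such that $\mathcal A$ makes at most*
$$2(s+1)\log\tfrac2\varepsilon+2\log\tfrac1\delta+1$$
*mistakes in the first $T$ trials, and from then on its hypothesis has error less than $\varepsilon$ under $D$, whatever examples of $h$ follow.*

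These imply Theorems 1.2 and 3.1 of [5], whose bounds are $O(s(n+\log\frac1\delta))$ and $O(s(\log\frac1\varepsilon+\log\frac1\delta))$. (As usual, $s$ and the logarithms inside $O(\cdot)$ are taken to be at least 1.)

The method also gives Theorem 1.6 of [5], in which the teacher knows the learner and the cost is the length of the lesson.

**THEOREM 1.3.** (EVERY BOUNDED LEARNER HAS A SHORT LESSON.) *For $h$ and $\mathcal A$ as above, some sequence of at most $(s+1)(n+1)+1$ examples makes $\mathcal A$ learn $h$.*

### 1.2 Existing analyses of consistent learners

The only published proof of the theorem that we know is the original one [5]. It has four steps:

1. It defines what a state *knows*, using all paths to that state in the learner's configuration graph, and observes that knowledge is never lost.
2. It cuts the run into phases of $s$ mistakes each.
3. By conditioning on the unknown instances and taking a union bound over states, it shows that a phase is likely to shrink the unknown set by a constant factor.
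4. It bounds the number of phases with a tail estimate derived from Hoeffding's inequality.

Our proof of Theorems 1.1 and 1.2 needs none of these steps. It analyzes one trial, and its only probabilistic tool is Markov's inequality, in maximal form. Our bounds also lack the factor $s$ in front of $\log\frac1\delta$, although a more careful count of phases in [5] would remove it too. The contribution here is the proof.

Another natural route is to sum the Occam's razor bound of Blumer et al. [1] over time. After $t$ examples, the error is likely to be $O((s+\log\frac1\delta)/t)$. A harmonic sum and a martingale concentration bound then lead to $O((s+\log\frac1\delta)\log\frac1\varepsilon)$ mistakes. This recovers the bound of [5] when $\log\frac1\delta$ or $\log\frac1\varepsilon$ is $O(s)$, but in general the product of the two logarithms is too large.

On-line prediction from random examples goes back to Haussler, Littlestone and Warmuth [4]. More recently, Wu, Grama and Szpankowski [10, Lemma 31] gave a high-probability mistake bound for every consistent rule over a class of finite VC dimension. Their setting is broader, and their bound has additional logarithmic factors.

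### 1.3 Potential functions in learning

Our ingredients are classical. The set of unrefuted hypotheses is Mitchell's version space [8]. Charging mistakes to a decreasing total weight is the standard analysis of the halving and weighted majority algorithms [6, 7]. A sum of $N$ terms, each raised to a power near $\log N$, is a familiar substitute for their maximum; see the polynomial potentials of Grove, Littlestone and Schuurmans [3] and of Cesa-Bianchi and Lugosi [2].

In those analyses the learner is designed to suit the potential, whereas ours is arbitrary. The step we have not seen elsewhere is to weight the version space by powers of the *true error rates*. The resulting potential pays for the mistakes of any consistent learner.

## 2. PRELIMINARIES AND DEFINITIONS

We use the model of [5]. Fix $n$ and a concept $h:\{0,1\}^n\to\{0,1\}$, and write $s$ for the state bound $s(n)$.

**DEFINITION 2.1** (BOUNDED CONSISTENT LEARNERS). *A* learner *has an initial state $\sigma_0$ and two procedures,* `EVAL` *and* `UPDATE`. *In each* trial, *the learner, in some state $\sigma$, receives an instance $x$ and predicts $p=\mathtt{EVAL}(\sigma,x)$. It then moves to state $\mathtt{UPDATE}(\sigma,x,p,h(x))$. The trial is a* mistake *if $p\ne h(x)$. The function $\mathtt{EVAL}(\sigma,\cdot)$ is the* hypothesis *of $\sigma$.*

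*The learner is* consistent for $h$ *if, after any sequence of trials, its hypothesis agrees with $h$ on all instances seen so far. It is* $s$-bounded *if its states are binary strings of length at most $s$. It has* learned $h$ *once no further sequence of examples of $h$ can cause a mistake.*

Throughout, $k=s+1$ and $Q$ is the set of states the learner can reach on examples of $h$. Thus $|Q|\le 2^k$. The *error* of a state under a distribution $D$ is
$$e(\sigma)=\Pr_{x\sim D}[\mathtt{EVAL}(\sigma,x)\ne h(x)].$$

We use the maximal form of Markov's inequality, due to Ville [9]. Its short proof is in the appendix.

**FACT 2.1.** *Let $x_1,x_2,\ldots$ be random instances, and for $t\ge0$ let $Z_t\ge 0$ be a function of $x_1,\ldots,x_t$. Suppose that $E[Z_{t+1}\mid x_1,\ldots,x_t]\le Z_t$ for all $t$. Then for every $\lambda>0$, $\Pr[Z_t\ge\lambda\text{ for some }t]\le Z_0/\lambda$.*

## 3. TEACHING WITH RANDOM EXAMPLES

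The exponent $k$ is chosen so that the following inequality holds.

**LEMMA 3.1.** *Let $a_1,\ldots,a_N\ge0$ with $N\le 2^k$, and let $q$ be any one of these numbers. Then $\sum_i a_i^{k+1}\ge\frac q2\sum_i a_i^k$.*

PROOF. One term of $\sum_i a_i^k(a_i-q/2)$ equals $q^{k+1}/2$. A term is negative only if $a_i<q/2$, and then it is at least $-(q/2)^{k+1}$. So the sum is at least $q^{k+1}/2-2^k(q/2)^{k+1}=0$. □

**REMINDER OF THEOREM 1.2.** *With probability at least $1-\delta$, the learner's error drops permanently below $\varepsilon$ after at most $2k\log\frac2\varepsilon+2\log\frac1\delta+1$ mistakes.*

PROOF. Let $M_t$ be the number of mistakes on the first $t$ instances $x_1,\ldots,x_t$, and let $V_t$ be the set of states in $Q$ that label all of these instances correctly. By consistency, the learner's state lies in $V_t$ after trial $t$ and at all later times. Define
$$\Phi_t=\sum_{\sigma\in V_t}e(\sigma)^k .$$

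Fix $x_1,\ldots,x_t$, and let $q$ be the error of the learner's current state. The next example removes each $\sigma\in V_t$ with probability $e(\sigma)$. Since the current state is in $V_t$, Lemma 3.1 gives
$$E[\Phi_{t+1}]=\Phi_t-\sum_{\sigma\in V_t}e(\sigma)^{k+1}\le\Phi_t-\tfrac q2\,\Phi_t .$$
The next trial is a mistake with probability $q$, and $\Phi_{t+1}\le\Phi_t$ always. Hence
$$E\big[(3/2)^{M_{t+1}-M_t}\,\Phi_{t+1}\big]\le E[\Phi_{t+1}]+\tfrac q2\,\Phi_t\le\Phi_t .$$
So Fact 2.1 applies to $Z_t=(3/2)^{M_t}\Phi_t$. As $Z_0\le2^k$, with probability at least $1-\delta$ we have
$$(3/2)^{M_t}\,\Phi_t<2^k/\delta\qquad\text{for all }t. \tag{1}$$

Let $T$ be the first $t$ for which $V_t$ contains no state of error at least $\varepsilon$. Each of the finitely many such states is removed with probability at least $\varepsilon$ per trial, so $T$ is finite almost surely. From time $T$ on, the learner's state lies in $V_T$, so its error is below $\varepsilon$.

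If $T=0$, we are done. Otherwise $\Phi_{T-1}\ge\varepsilon^k$, and (1) gives $(3/2)^{M_{T-1}}<(2/\varepsilon)^k/\delta$. Since $\log\frac32>\frac12$,
$$M_T\le M_{T-1}+1\le 2k\log\tfrac2\varepsilon+2\log\tfrac1\delta+1. \qquad\square$$

The proof uses only that each hypothesis is chosen from $V_t$ before $x_{t+1}$ is drawn. It therefore also covers consistent learners with unlimited working memory, provided their hypotheses come from a fixed set of at most $2^k$ functions.

#### Exact learning from Theorem 1.2.

**REMINDER OF THEOREM 1.1.** *On uniform examples, with probability at least $1-\delta$, the learner learns $h$ and makes at most $2k(n+1)+2\log\frac1\delta+1$ mistakes in total.*

PROOF. Apply Theorem 1.2 with $D$ uniform and $\varepsilon=2^{-n}$. A hypothesis with error less than $2^{-n}$ equals $h$, so no mistake is possible after trial $T$. □

As in [5], a union bound gives one sequence that serves all small circuits. Corollary 3.1 of [5] states the following with $O(s^2\log s)$ mistakes.

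**COROLLARY 3.1.** *For every $h:\{0,1\}^n\to\{0,1\}$ and $s\ge n$, there is a sequence of examples on which every learner that is consistent for $h$, and whose procedures are circuits of bounded fan-in and size at most $s$, learns $h$ with $O(ns)$ mistakes.*

PROOF. These learners are $O(s)$-bounded, and there are at most $L=2^{O(s\log s)}$ of them, counting initial states. By Theorem 1.1 with $\delta=1/(2L)$, some sequence teaches all of them with $O(ns+s\log s)$ mistakes each. This is $O(ns)$ if $s\le2^n$. If $s>2^n$, consistency already limits the mistakes to $2^n<s$. □

## 4. TUTORING A SINGLE LEARNER

Following Juba and Williams, a tutor can draw each example from the instances that the learner has not yet mastered. Lemma 3.1 shows that one such example halves a potential.

**REMINDER OF THEOREM 1.3.** *Some sequence of at most $k(n+1)+1$ examples makes the learner learn $h$.*

PROOF. For $\sigma\in Q$, let $R(\sigma)$ be the set of states reachable from $\sigma$ on examples of $h$, including $\sigma$ itself. Let $U(\sigma)$ be the set of instances mislabeled by some state in $R(\sigma)$. The learner has learned $h$ exactly when its state has $U(\sigma)=\emptyset$. Define
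$$\Psi(\sigma)=\sum_{\tau\in R(\sigma)}|U(\tau)|^k .$$

Suppose $q=|U(\sigma)|>0$. Present a uniformly random $x\in U(\sigma)$, and let $\sigma'$ be the next state. Then $R(\sigma')\subseteq R(\sigma)$, and by consistency $R(\sigma')$ contains no $\tau$ with $x\in U(\tau)$. Each $\tau\in R(\sigma)$ has $U(\tau)\subseteq U(\sigma)$, so it drops out with probability at least $|U(\tau)|/q$. By Lemma 3.1,
$$E[\Psi(\sigma')]\le\Psi(\sigma)-\frac1q\sum_{\tau\in R(\sigma)}|U(\tau)|^{k+1}\le\tfrac12\Psi(\sigma).$$

So until the learner has learned $h$, we have $\Psi\ge1$ and some example at least halves $\Psi$. Since $\Psi(\sigma_0)\le2^{k(n+1)}$, at most $k(n+1)+1$ examples are needed. □

## 5. CONCLUSION

The mistake bound of Juba and Williams comes down to one comparison. When the learner errs with probability $q$, the potential loses at least a $q/2$ fraction of its value in expectation. The product $ns$ appears because, under the uniform distribution, the nonzero values of the potential lie between $2^{-kn}$ and $2^k$.

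Two questions from [5] are not addressed by this argument. Can a cleverer broadcast sequence save the factor of $n$? And how far can consistency be weakened? Our main proof uses consistency only to keep the learner inside $V_t$. Could one handle learners that occasionally forget an example by reducing the weight of a refuted state instead of deleting it, as in [7]?

## APPENDIX

### A. THE MAXIMAL INEQUALITY

**REMINDER OF FACT 2.1.** *If $Z_t\ge0$ and $E[Z_{t+1}\mid x_1,\ldots,x_t]\le Z_t$ for all $t$, then $\Pr[Z_t\ge\lambda\text{ for some }t]\le Z_0/\lambda$.*

PROOF. Let $Z'_t$ follow $Z_t$ until the first time its value is at least $\lambda$, and stay constant afterwards. Given $x_1,\ldots,x_t$, the next increment of $Z'$ is either zero or that of $Z$, so $E[Z'_t]\le Z_0$ by induction. By Markov's inequality, $\Pr[\max_{i\le t}Z_i\ge\lambda]=\Pr[Z'_t\ge\lambda]\le Z_0/\lambda$. Now let $t\to\infty$. □
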